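\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\dist}{\mathrm{dist}}

\title{Weak Universality of Hierarchical Exchangeable Estimators over Infinite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian models of text attach an exchangeable random partition to every context and link the contexts in a tree of unbounded depth. We ask when such a hierarchy, with fixed parameters and a Pitman--Yor root, is weakly universal for the patterns of stationary ergodic sources over a countable alphabet, under a logarithmic or power moment condition. We give two conditions that involve only the probability each level assigns to the patterns $12\cdots s$. They are necessary for arbitrary exchangeable partitions. They are sufficient for partitions generated by $\Lambda$-coalescents with arbitrarily small mergers, which include all Chinese restaurant and Pitman--Yor processes. For sources of finite marginal entropy, it follows that no choice of strengths makes the hierarchical Dirichlet process weakly universal, and that a constant positive discount with nonnegative, nondecreasing strengths succeeds exactly when the strengths grow at least exponentially. We also show that no pattern estimator of any kind is weakly universal for ergodic sources under a moment condition weaker than the logarithmic one.
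\end{abstract}

\section{Introduction}

Language modeling and text compression face two difficulties at once. The vocabulary is not known in advance and keeps growing with the sample, and each word depends on a past of no fixed length. Information theory treats the first difficulty through \emph{patterns}, which record where symbols repeat and discard their names. Patterns of i.i.d.\ sequences can be compressed with sublinear redundancy over any alphabet~\cite{OSZ04}, and the optimal redundancy is $n^{1/3}$ up to logarithmic factors~\cite{ADJOS13}. Bayesian statistics treats it through exchangeable random partitions~\cite{Kin78}, above all the Chinese restaurant process (CRP) and the Pitman--Yor (PY) process~\cite{PY97}.

Santhanam, Sarwate and Woo~\cite{SSW14} asked how these Bayesian estimators fare as universal codes. For i.i.d.\ sources they showed that the PY estimator has redundancy $\Theta(n)$, against $\Omega(n\log n)$ for the CRP. They also built a mixture of CRPs that is weakly universal for sources of finite entropy.

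On text, the two processes are used in hierarchies. Every context has its own distribution, drawn at random around that of the next shorter context. This gives the hierarchical Dirichlet and PY language models~\cite{MP95,TJBB06,Teh06} and, at unbounded depth, the sequence memoizer~\cite{WAGJT09,GT10}, which is an effective practical compressor~\cite{GWT10}. Any exchangeable partition can serve as a level of such a hierarchy~\cite{BCR18}. The question of~\cite{SSW14} then becomes: which hierarchies are universal when the source has memory and the alphabet is unknown?

Universal codes for this setting do exist. Unbounded context tree weighting handles binary ergodic sources~\cite{Wil98}, and Kieffer's theorem~\cite{Kie78} supplies a code for all ergodic sources on the integers with a finite logarithmic moment, although no code handles all sources of finite entropy~\cite{GPM94}. Patterns of sources with memory are studied in~\cite{DO06,GW06,OSVZ06}. We know of no earlier result that decides the universality of the Bayesian hierarchies over an infinite alphabet.

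We give an exact criterion (Theorem~\ref{thm:main}) for hierarchies with fixed parameters and a PY root. It applies to the ergodic sources of finite marginal entropy, and to other moment classes of regular growth. Its necessity holds for every choice of exchangeable partitions below the root. Its sufficiency holds when those partitions come from $\Lambda$-coalescents with small mergers, a class that contains every CRP and PY partition.

The criterion separates the two processes sharply (Corollary~\ref{cor:py}). Consider sources of finite marginal entropy and nonnegative strengths. A hierarchy of CRPs is never weakly universal. A PY hierarchy with a constant positive discount and nondecreasing strengths is weakly universal exactly when the strengths grow at least exponentially with depth. With bounded strengths, it is weakly universal exactly when the discounts tend to one. These last hierarchies reach the limit for all estimators: under a moment condition weaker than the logarithmic one, patterns of ergodic sources cannot be compressed weakly universally (Theorem~\ref{thm:limit}).

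The obstruction is easy to describe. Suppose a fixed phrase of length $\ell$ has been followed by $S$ different words. To predict a new word after it, the hierarchy must open a new table in $\ell$ successive restaurants. For large $S$, each CRP charges about $\log S$ for this, so the hierarchy pays $\ell$ times for information it should pay for once. Our main technical step is an inequality (Lemma~\ref{lem:one}) showing that such charges control the loss from deep contexts, uniformly in the counts and in the size of the alphabet. For the converse, we realize the charges with de Bruijn sequences and pass to a single ergodic source by a category argument in the style of Parthasarathy~\cite{Par61}.

Section~\ref{sec:prelim} collects definitions. Section~\ref{sec:ind} bounds the code length of individual sequences, Section~\ref{sec:weak} proves the criterion, and Section~\ref{sec:py} applies it.

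\section{Preliminaries}
\label{sec:prelim}

Logarithms are natural, $\N=\{1,2,\ldots\}$, and $z_+=\max\{z,0\}$. A \emph{source} is a stationary measure $p$ on sequences $X_1,X_2,\ldots$ over $\N$. The pattern $\psi^n$ of $x_1^n$ replaces each symbol by its rank in order of first appearance, so the pattern of BANANA is $123232$. We identify a pattern with the partition of $\{1,\ldots,n\}$ that it induces, and write $\Psi^n$ for the pattern of $X_1^n$. We write $M_k$ for the number of distinct words of length $k$ in $x_1^n$.

\subsection{Exchangeable Partitions and Coalescents}

By Kingman's theorem~\cite{Kin78}, an exchangeable random partition is described by random weights $P_0,P_1,\ldots\ge0$ that sum to one. Each customer independently joins table $i\ge1$ with probability $P_i$, or sits alone with probability $P_0$. If $q$ is the law of the partition, we set
\[
\beta(s)=\log\frac1{q(12\cdots s)} .
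\]
This is the cost of seating $s$ customers at separate tables. It is nondecreasing in $s$, and $\beta(1)=0$.

The PY partition has a discount $0\le\alpha<1$ and a strength $\theta>-\alpha$. It gives a partition of $m$ customers into tables of sizes $m_1,\ldots,m_s$ the probability
\begin{equation}
\frac{\prod_{i=1}^{s-1}(\theta+i\alpha)}{\prod_{i=1}^{m-1}(\theta+i)}\prod_{a=1}^s\prod_{i=1}^{m_a-1}(i-\alpha).
\label{eq:eppf}
\end{equation}
The CRP, which corresponds to the Dirichlet process, is the case $\alpha=0$.

A much larger family comes from the $\Lambda$-coalescents of Pitman~\cite{Pit99} and Sagitov~\cite{Sag99}. Let $(\Lambda_\tau)_{0\le\tau<1}$ be a measurable family of measures on $[0,1]$ with bounded total mass. Start from singletons. When there are $h$ blocks at time $\tau$, let each set of $j\ge2$ blocks merge at rate
\[
\int y^{j-2}(1-y)^{h-j}\,\Lambda_\tau(dy).
\]
The state at time $1$ is an exchangeable partition, which we call a \emph{coalescent partition}. Put $\Lambda=\int_0^1\Lambda_\tau\,d\tau$. We say that the partition has \emph{small mergers} if $\Lambda([0,y])>0$ for every $y>0$.

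With $s$ blocks, the total merger rate is
\[
\lambda_\tau(s)=\int y^{-2}\,\Prob(\Bin(s,y)\ge2)\,\Lambda_\tau(dy),
\]
where the integrand is extended to $y=0$ by continuity. Conditioning on the second success gives $\Prob(\Bin(s,y)\ge2)=y^2\sum_{i<s}i(1-y)^{i-1}$. Hence
\begin{equation}
\beta(s)=\int_0^1\lambda_\tau(s)\,d\tau=\sum_{i=1}^{s-1}i\int(1-y)^{i-1}\Lambda(dy).
\label{eq:beta}
\end{equation}
The last integral is nonincreasing in $i$, so for $s\ge2$,
\begin{equation}
\beta(s)\le\binom s2\beta(2),\qquad \beta(s)-\beta(s-1)\le\frac{2\beta(s)}s .
\label{eq:incr}
\end{equation}

Every PY partition is a coalescent partition with small mergers. To see this, recall Pitman's coagulation theorem~\cite{Pit99}. For $0<a<1$, $0\le a'<1$ and $\theta>-aa'$, merging the blocks of an $(a,\theta)$ partition according to an independent $(a',\theta/a)$ partition yields an $(aa',\theta)$ partition. By~\eqref{eq:eppf}, a $(1-\epsilon,\vartheta)$ partition of $h$ items merges a given set of $j$ items, and no others, with probability
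\[
\epsilon\int_0^1y^{j-2}(1-y)^{h-j+\vartheta}\,dy+O(\epsilon^2).
\]
It has two or more nonsingleton blocks with probability $O(\epsilon^2)$. Thus, as $a=1-\tau(1-\alpha)$ decreases from $1$ to $\alpha$, the laws of the $(a,\theta)$ partitions solve the forward equation for
\[
\Lambda_\tau(dy)=\frac{1-\alpha}{a}(1-y)^{\theta/a}\,dy .
\]
These measures have positive densities and mass at most $(1-\alpha)/(\alpha+\theta)$.

\subsection{Hierarchical Pattern Probability Estimators}

A \emph{hierarchy} is a sequence $q_0,q_1,\ldots$ of laws of exchangeable partitions, where $q_0$ is a PY partition with arbitrary parameters. For $k\ge1$ we write $\beta_k(s)=-\log q_k(12\cdots s)$, and by convention $\beta_0=0$.

For a nonempty word $u$, let its parent $u^-$ be $u$ without its oldest (leftmost) symbol. We define a random distribution $G_u$ on $\N$ for every word $u$. At the root, $G_\emptyset$ consists of the weights $P_1,P_2,\ldots$ of $q_0$. Given the shorter words, and independently over $u$ of the same length,
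\[
G_u=P_0G_{u^-}+\sum_{i\ge1}P_i\delta_{Y_i},
\]
where the $P_i$ are fresh weights for $q_{|u|}$ and the $Y_i$ are i.i.d.\ from $G_{u^-}$. In particular, for $a\ne b$,
\begin{equation}
\E[G_u(a)\mid G_{u^-}]=G_{u^-}(a),\qquad
\E[G_u(a)G_u(b)\mid G_{u^-}]=q_{|u|}(12)\,G_{u^-}(a)G_{u^-}(b).
\label{eq:moments}
\end{equation}
The model draws $X_t$ from $G_{X_1^{t-1}}$. The \emph{hierarchical estimator} $q$ is the resulting measure on patterns.

We compute $q$ by the Chinese restaurant franchise~\cite{TJBB06,BCR18}. Fix $x_1^n$. A word $u$ is a \emph{context} of position $t$ if it is a suffix of $x_1^{t-1}$, and $x_t$ is then a \emph{follower} of $u$. Let $s(u)$ be the number of distinct followers of $u$. Each context has a restaurant, and position $t$ enters restaurant $x_1^{t-1}$ as a customer of color $x_t$. We process the restaurants from longest to shortest. Restaurant $u$ seats its customers by an independent $q_{|u|}$ partition and, unless it is the root, sends each table to $u^-$ as one customer. A seating is \emph{pure} if every table has one color, which the table then inherits. We have
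\begin{equation}
q(\psi^n)=\Prob(\text{all seatings are pure, and the root has one table per color}).
\label{eq:franchise}
\end{equation}
Indeed, the joint law of $(G_{x_1^{t-1}})_{t\le n}$ depends only on $\psi^n$. So $q(\psi^n)$ is the probability that conditionally independent draws from these distributions have pattern $\psi^n$, and the franchise generates the ties among such draws. If all earlier seatings are pure, restaurant $u$ receives exactly $s(u)$ colors.

\subsection{Weak Universality}

Let $D_n(p\|q)=\E_p\log\bigl(p(\Psi^n)/q(\Psi^n)\bigr)$. As in~\cite{SSW14}, $q$ is \emph{weakly universal} for a class of sources if $D_n(p\|q)=o(n)$ for each $p$ in the class.

For nondecreasing $f:\N\to[1,\infty)$, let $\cS_f$ be the class of sources with $\E f(X_1)<\infty$, and let $\cE_f$ be its ergodic members. We call $f$ a \emph{gauge} if, for some constant $c$ and all $2\le S\le S'$,
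\begin{equation}
f(2S)\le cf(S),\qquad \frac{f(S)}{\log S}\le c\,\frac{f(S')}{\log S'} .
\label{eq:gauge}
\end{equation}
Every gauge satisfies $1+\log S=O(f(S))$. The main examples are $f(S)=S^r$ with $r>0$, and $f(S)=1+\log S$.

The last choice describes finite marginal entropy. If $\E\log X_1<\infty$, then $H(X_1)<\infty$. The converse holds once the symbols are sorted by decreasing probability, because then $a\le1/p(a)$. Sorting does not affect patterns.

\section{Redundancy for Individual Sequences}
\label{sec:ind}

\subsection{A Single Restaurant}

Suppose a restaurant has customers of $s$ colors, with $m_a\ge1$ of color $a$. Fix $0<\delta<1$ and weights $w_a>0$ with $\sum_aw_a\le1-\delta$. If the seating is pure, with $m_a'$ tables of color $a$, put
\[
W=\prod_aw_a^{\,m_a'-m_a}.
\]
Otherwise put $W=0$. Let $m'$ be the total number of tables.

Pure seatings can become very unlikely as the counts grow. The next lemma shows that the reward for merging customers of equal color makes up for this, so that the net loss is controlled by the number of colors alone.

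\begin{lemma}
\label{lem:one}
For every coalescent partition,
\begin{equation}
\E W\ge\exp\bigl(-24\beta(s)/\delta^2\bigr).
\label{eq:one}
\end{equation}
Suppose in addition that the partition has small mergers. Let $L\ge0$ and $A\in\N$, and let $m^{>A}=\sum_{a>A}m_a$. There is a constant $h_0$, depending only on $\Lambda,\delta,L$ and $A$, such that
\begin{equation}
\E\bigl[We^{-Lm'}\bigr]\ge\exp\bigl(-24\beta(s)/\delta^2-L(h_0+4m^{>A}/\delta)\bigr).
\label{eq:pump}
\end{equation}
\end{lemma}

\begin{proof}
Let $W_\tau$ be the value of $W$ for the partition at time $\tau$, so that $W_0=1$. Consider a pure state with $h$ blocks, of which $h_a$ have color $a$. Mergers of $j$ blocks occur at total rate
\[
R_j=\int y^{-2}\,\Prob(\Bin(h,y)=j)\,\Lambda_\tau(dy),
\]
and on average such a merger multiplies $W_\tau$ by
\[
\rho_j=\sum_aw_a^{1-j}\binom{h_a}j\Big/\binom hj .
\]
The forward equation gives, for almost every $\tau$,
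\begin{equation}
\frac d{d\tau}\E W_\tau=\E\Bigl[W_\tau\sum_{j\ge2}R_j(\rho_j-1)\Bigr].
\label{eq:forward}
\end{equation}

Let $\mathcal C$ be a set of colors that carries $h_{\mathcal C}$ blocks. We have $\binom{h_a}j/\binom hj\ge((h_a-j+1)_+/h)^j$. Jensen's inequality gives $\sum w_a^{1-j}z_a^j\ge(\sum w_a)^{1-j}(\sum z_a)^j$ for $z_a\ge0$. Also $(1-\delta)^{j-1}\le(1-\delta/2)^j$ for $j\ge2$. Together these yield
\begin{equation}
\rho_j\ge\left(\frac{\bigl(h_{\mathcal C}-|\mathcal C|(j-1)\bigr)_+}{(1-\delta/2)h}\right)^{j}.
\label{eq:rho}
\end{equation}

We claim that
\begin{equation}
\sum_jR_j(1-\rho_j)_+\le24\lambda_\tau(s)/\delta^2 .
\label{eq:loss}
\end{equation}
If $s=1$, then every $\rho_j\ge1$. If $s\ge2$, take all colors in~\eqref{eq:rho}. This shows that $\rho_j<1$ is possible only when $j-1>\delta h/(2s)$. For $Z\sim\Bin(h,y)$, Markov's inequality applied to $Z(Z-1)$ gives
\[
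\Prob\Bigl(Z-1>\frac{\delta h}{2s}\Bigr)\le\frac4{\delta^2}\min\{1,s^2y^2\}.
\]
For $y\le1/s$ we have
\[
\Prob(\Bin(s,y)\ge2)\ge\binom s2y^2(1-1/s)^{s-2}\ge\frac{s^2y^2}{2e}.
\]
By monotonicity in $y$, it follows that $\min\{1,s^2y^2\}\le6\,\Prob(\Bin(s,y)\ge2)$ for all $y$. Dividing by $y^2$ and integrating against $\Lambda_\tau$ proves~\eqref{eq:loss}. Now~\eqref{eq:forward}, \eqref{eq:loss} and~\eqref{eq:beta} give~\eqref{eq:one}.

For~\eqref{eq:pump} we also use the terms with $\rho_j>1$. Set
\[
y_0=\frac\delta{32A},\qquad F(\tau)=\frac1{\Lambda([0,y_0])}\int_0^\tau\Lambda_\sigma([0,y_0])\,d\sigma .
\]
Suppose $h\ge h_0+4m^{>A}/\delta$, where $h_0\ge1/y_0$. Then the colors $a\le A$ carry at least $(1-\delta/4)h$ blocks. For $j\le1+4y_0h$, inequality~\eqref{eq:rho} gives
\[
\rho_j\ge\Bigl(\frac{1-3\delta/8}{1-\delta/2}\Bigr)^j\ge\Bigl(1+\frac\delta8\Bigr)^j\ge1+\frac{\delta^2}{64}\binom j2 .
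\]
Using $\binom hj\binom j2=\binom h2\binom{h-2}{j-2}$, and then Markov's inequality for $y\le y_0$, we obtain
\begin{align*}
\sum_jR_j(\rho_j-1)_+&\ge\frac{\delta^2}{64}\binom h2\int\Prob\bigl(\Bin(h-2,y)\le4y_0h-1\bigr)\Lambda_\tau(dy)\\
&\ge\frac{\delta^2}{128}\binom h2\Lambda_\tau([0,y_0]).
\end{align*}
This is at least $LhF'(\tau)$ if $h_0$ is large enough.

Let $V_\tau=W_\tau e^{-LF(\tau)h}$, where $h$ is the number of blocks at time $\tau$. A merger can only increase the exponential factor. Therefore
\begin{align*}
\frac d{d\tau}\E V_\tau&\ge\E\Bigl[V_\tau\Bigl(\sum_jR_j(\rho_j-1)-LhF'(\tau)\Bigr)\Bigr]\\
&\ge-\Bigl(\frac{24}{\delta^2}\lambda_\tau(s)+L\Bigl(h_0+\frac{4m^{>A}}\delta\Bigr)F'(\tau)\Bigr)\E V_\tau .
\end{align*}
In the second line, the positive terms absorb $LhF'$ when $h\ge h_0+4m^{>A}/\delta$, and otherwise $h$ is bounded directly. Since $F(0)=0$ and $F(1)=1$, integration gives~\eqref{eq:pump}.
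\end{proof}

At the root we need only a crude estimate, of the kind used in~\cite[Section~3]{SSW14}.

\begin{lemma}
\label{lem:root}
Let $n\ge2$, and let the root have $m\le n$ customers of $s$ colors, with $m_a$ of color $a$. For every distribution $g$ on $\N$, the probability of exactly one table per color is at least $n^{-C_0s}\prod_ag(a)^{m_a}$, where $C_0$ depends only on $q_0$.
\end{lemma}

\begin{proof}
In~\eqref{eq:eppf}, the numerator is at least $(\theta+\alpha)^{s-1}$, and the denominator is at most $m!\,n^{\lceil\theta\rceil}$. The factor for color $a$ is at least $(1-\alpha)m_a!/n^2$. So the probability is at least $n^{-C_0s}\prod_am_a!/m!$. Finally, $\prod_am_a!/m!\ge\prod_ag(a)^{m_a}$, because a multinomial probability is at most one.
\end{proof}

\subsection{The Whole Hierarchy}

Define
\[
B(x_1^n)=\sum_{\text{contexts }u}\beta_{|u|}(s(u)).
\]
This quantity bounds the code length from below. It also controls the excess of the code length over that of a Markov model.

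\begin{theorem}[Code length bounds]
\label{thm:ind}
Let $x_1^n$ have pattern $\psi^n$.
\begin{enumerate}
\item[(a)] For every hierarchy, $\log(1/q(\psi^n))\ge B(x_1^n)$.
\item[(b)] Let all $q_k$ be coalescent partitions, and let $q_K$ have small mergers, where $K\ge1$. Assign to each $u\in\N^K$ a distribution $g(\cdot|u)$ from a list $g_1,\ldots,g_J$ with average $\bar g$. Put $g^{(t)}=g(\cdot|x_{t-K}^{t-1})$ for $t>K$, and $g^{(t)}=\bar g$ for $t\le K$. For $0<\delta<1$ and $A\in\N$ there is a constant $C$ such that, for all $n\ge2$ and all $x_1^n$,
\begin{align*}
\log\frac1{q(\psi^n)}\le{}&\sum_{t=1}^n\log\frac1{(1-\delta)g^{(t)}(x_t)}+\frac{24}{\delta^2}B(x_1^n)\\
&+\frac{4\log J}\delta\,\#\{t:x_t>A\}+C(M_1\log n+M_K).
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose the seatings before a restaurant $u\ne\emptyset$ are pure, and choose one customer of each color in $u$. A pure seating must separate these $s(u)$ customers, which has conditional probability $e^{-\beta_{|u|}(s(u))}$. Multiply over $u$ and use~\eqref{eq:franchise}.

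(b) We may assume that $g^{(t)}(x_t)>0$ for all $t$. Put $L=\log J$, so that $\bar g\ge e^{-L}g_i$ for every $i$. In a restaurant of depth at least $K$ whose last $K$ symbols form the word $v$, give color $a$ the weight $(1-\delta)g(a|v)$. At smaller depths give it the weight $(1-\delta)\bar g(a)$. Let $W_u$ and $m_u'$ be the variables of Lemma~\ref{lem:one} for restaurant $u$, with $W_u=0$ if an earlier seating is not pure. Define
\[
V=\prod_{u\ne\emptyset}W_u\prod_{|u|=K}e^{-Lm_u'} .
\]

While the seatings are pure, follow the product of the weights of all waiting customers. It starts at $\Omega=\prod_t(1-\delta)g^{(t)}(x_t)$. Replacing the customers of $u$ by its tables multiplies it by $W_u$. Moving these tables to $u^-$ leaves it unchanged unless $|u|=K$, in which case it is multiplied by at least $e^{-Lm_u'}$. Hence the root counts satisfy $\prod_a\bar g(a)^{m_a}\ge\Omega V$. By~\eqref{eq:franchise} and Lemma~\ref{lem:root},
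\[
q(\psi^n)\ge n^{-C_0M_1}\,\Omega\,\E V .
\]

We bound $\E V$ by successive conditioning, using~\eqref{eq:pump} at depth $K$ and~\eqref{eq:one} elsewhere. At depth $K$, we bound $m^{>A}$ by the number of positions $t$ with that context and with $x_t>A$. The conditional bounds are then deterministic. There are at most $M_K$ restaurants at depth $K$, so
\[
\log\frac1{\E V}\le\frac{24}{\delta^2}B(x_1^n)+Lh_0M_K+\frac{4L}\delta\,\#\{t:x_t>A\}.\qedhere
\]
\end{proof}

\section{Weak Universality}
\label{sec:weak}

We now state the main result.

\begin{theorem}[Criterion for weak universality]
\label{thm:main}
Let $f$ be a gauge and let $q$ be a hierarchical estimator. Consider the following conditions.
\begin{enumerate}
\item[(i)] $\beta_k(2)\to0$ as $k\to\infty$.
\item[(ii)] For every $\epsilon>0$ there is a constant $C$ such that, for every finite interval $I\subset\N$ and every nonincreasing sequence of positive integers $(S_k)_{k\in I}$,
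\[
\sum_{k\in I}\frac{\beta_k(S_k)}{S_k}\le\epsilon|I|+Cf\Bigl(\max_{k\in I}S_k\Bigr).
\]
\end{enumerate}
If $q$ is weakly universal for $\cE_f$, then (i) and (ii) hold. Conversely, suppose that all $q_k$ are coalescent partitions and that infinitely many have small mergers. Then (i) and (ii) imply that $q$ is weakly universal for $\cS_f$, and hence for $\cE_f$.
\end{theorem}

The next three subsections prove the theorem.

\subsection{Sufficiency}

The first lemma collects known facts; compare~\cite{SSW14,OSVZ06,GW06}.

\begin{lemma}
\label{lem:source}
Let a source have $\E\log X_1<\infty$ and entropy rate $\bar H$. Then $\E M_k=o(n)$ for each $k$, $\E M_1=o(n/\log n)$, and $H(\Psi^n)\ge n\bar H-o(n)$.
\end{lemma}

\begin{proof}
By dominated convergence, $\E M_k\le\sum_{u\in\N^k}\min\{1,np(u)\}=o(n)$. Next,
\[
\E M_1\le\sqrt n+n\,\Prob(X_1>\sqrt n)\le\sqrt n+\frac{2n}{\log n}\E[\log X_1;X_1>\sqrt n].
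\]
Given its pattern, a sequence is determined by the list of its distinct symbols. Coding that list with the marginal distribution gives
\[
H(X_1^n\mid\Psi^n)\le\sum_a\min\{1,np(a)\}\log\frac1{p(a)}=o(n).
\]
The last claim follows because $H(X_1^n)\ge n\bar H$.
\end{proof}

\begin{lemma}
\label{lem:B}
If all $q_k$ are coalescent partitions and (i) and (ii) hold, then $\E B(X_1^n)=o(n)$ for every source in $\cS_f$.
\end{lemma}

\begin{proof}
We begin with the count behind the linear size of suffix trees. The pairs of a context and a follower correspond to the nonempty words occurring in $x_1^n$. Each such word is itself a context, except possibly the $n$ suffixes. Hence
\begin{equation}
\sum_u(s(u)-1)\le n .
\label{eq:count}
\end{equation}
By~\eqref{eq:incr},
\[
\tfrac12B(x_1^n)\le\sum_{u\ne\emptyset}\ \sum_{j=2}^{s(u)}\frac{\beta_{|u|}(j)}j .
\]
Charge the term $(u,j)$ to the first position at which $u$ is followed by its $j$th smallest follower.

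For $1\le k<t$, let $j_{t,k}$ be the rank of $x_t$ among the followers of $x_{t-k}^{t-1}$. This rank is at most $x_t$. It is nonincreasing in $k$, since lengthening a context can only remove followers. Position $t$ is charged at depth $k$ exactly when $j_{t,k}\ge2$ and the word $x_{t-k}^t$ has not occurred before. The first property persists as $k$ decreases, and the second persists as $k$ increases. So the charged depths form an interval $I_t$, and $\sum_t|I_t|\le n$ by~\eqref{eq:count}.

Fix $\epsilon>0$, take $C$ from (ii), and fix $A\in\N$. If $x_t>A$, the total charge to $t$ is at most $\epsilon|I_t|+Cf(x_t)$. If $x_t\le A$, the charge at depth $k$ is at most $A\beta_k(2)$ by~\eqref{eq:incr}. By (i), this is at most $\epsilon$ beyond some depth $k_0$. At each depth $k\le k_0$ there are at most $M_{k+1}$ charges. Therefore
\[
\tfrac12B(x_1^n)\le\epsilon n+C\sum_{t:\,x_t>A}f(x_t)+A\sum_{k\le k_0}\beta_k(2)M_{k+1}.
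\]
By Lemma~\ref{lem:source}, $\limsup\E B/(2n)\le\epsilon+C\,\E[f(X_1);X_1>A]$. Let $A\to\infty$ and then $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
Let $p\in\cS_f$ and $\epsilon>0$. Choose a level $K\ge1$ with small mergers such that $H(X_{K+1}\mid X_1^K)<\bar H+\epsilon$. Since $H(X_1)<\infty$, this inequality remains true when each conditioning symbol $X_i$ is replaced by $\min\{X_i,A_0\}$, for $A_0$ large enough. Let $g(\cdot|u)$ be the resulting conditional distributions, chosen arbitrarily for truncated words of probability zero. They form a list of length $J=A_0^K$.

The marginal of $p$ is at most $J\bar g$, so $\E\log(1/\bar g(X_1))<\infty$. Take expectations in Theorem~\ref{thm:ind}(b) and subtract $H(\Psi^n)$. Lemmas~\ref{lem:source} and~\ref{lem:B} give
\[
\limsup_{n\to\infty}\frac{D_n(p\|q)}n\le\epsilon+\log\frac1{1-\delta}+\frac{4\log J}\delta\,\Prob(X_1>A).
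\]
Let $A\to\infty$, then $\delta\to0$, and finally $\epsilon\to0$.
\end{proof}

\subsection{Necessity of the First Condition}

\begin{lemma}
If (i) fails, then $\limsup D_n(p\|q)/n>0$ for the source $p$ of fair coin tosses.
\end{lemma}

\begin{proof}
There is $v\in(0,1)$ such that $q_k(12)\le1-v$ for infinitely many $k$. Fix a large such $k$. If $x_1^k$ contains exactly two distinct symbols $a_0$ and $a_1$, let $Y$ count the words $u\in\{a_0,a_1\}^k$ whose first two occurrences as contexts exist and are followed by $a_0$ and $a_1$ in some order. Otherwise let $Y=0$. Then $Y$ is a function of the pattern. We claim that
\begin{equation}
\E_qe^{vY}\le\Bigl(1+(e^v-1)\frac{1-v}2\Bigr)^{2^k}.
\label{eq:mgf}
\end{equation}

Condition on $(G_u)_{|u|<k}$ and on $X_1^k$, which we may assume contains exactly two symbols. The subtrees of distributions rooted at the words of length $k$ are then independent. They remain independent given any further past, since the likelihood of each symbol involves only one subtree. By~\eqref{eq:moments}, the follower at the first occurrence of $u$ has law $G_{u^-}$. If that follower is $a$, then at the second occurrence each $b\ne a$ has probability at most $(1-v)G_{u^-}(b)$.

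Attach a value $y_u$ to each $u\in\{a_0,a_1\}^k$. Initially $y_u=(1-v)/2$. After the first occurrence, $y_u=(1-v)G_{u^-}(a_{1-i})$ if the follower was $a_i$, and $y_u=0$ if it was neither symbol. After the second occurrence, $y_u$ is the indicator that $u$ counts toward $Y$. Each $y_u$ is a supermartingale, because $2G_{u^-}(a_0)G_{u^-}(a_1)\le1/2$. At each step only the value of the current context can change. So $\prod_u(1+(e^v-1)y_u)$ is a supermartingale, and it dominates $e^{vY}$. This proves~\eqref{eq:mgf}.

Now let $N=\lceil48/v\rceil$ and $n=k+N2^k$. Under $p$, the number of occurrences of a binary word of length $k$ as a context has mean $N$. Its variance is at most $3N$, since two occurrences at distance $i<k$ have joint probability at most $2^{-k-i}$. By Chebyshev's inequality, the word occurs at least twice with probability at least $1-12/N\ge1-v/4$. The follower at the second occurrence is a fresh coin toss. Allowing for the event that $X_1^k$ is constant,
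\[
\E_pY\ge2^{k-1}(1-v/4)-2\ge2^k(1/2-v/4)
\]
for large $k$. The variational inequality for relative entropy, followed by Hoeffding's lemma applied to~\eqref{eq:mgf}, gives
\[
D_n(p\|q)\ge v\,\E_pY-\log\E_qe^{vY}\ge2^k\Bigl(\frac v2-\frac{v^2}4-\frac{v(1-v)}2-\frac{v^2}8\Bigr)=\frac{2^kv^2}8 .
\]
This is of order $n$ along the chosen values of $k$.
\end{proof}

\subsection{Necessity of the Second Condition}

Our examples will change with $n$, so we need a way to combine them into one source. For nondecreasing $f\ge1$, equip $\cS_f$ with the complete metric
\[
\dist(\mu,\nu)=\sum_af(a)|\mu(a)-\nu(a)|+\sum_{k\ge1}2^{-k}\sum_{u\in\N^k}|\mu(u)-\nu(u)| .
\]
A \emph{periodic source} is the uniform distribution on the shifts of a periodic sequence.

\begin{lemma}
\label{lem:baire}
Let $q$ be any pattern estimator and let $c>0$. Suppose that every periodic source is a limit in $\cS_f$ of sources $\mu_i$ with $D_{n_i}(\mu_i\|q)>cn_i$ and $n_i\to\infty$. Then the ergodic sources $p$ with $\limsup D_n(p\|q)/n\ge c$ contain a dense $G_\delta$ subset of $\cS_f$.
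\end{lemma}

\begin{proof}
Every source in $\cS_f$ is the limit of its truncations $(\min\{X_t,A\})_t$. On a finite alphabet, periodic sources are weakly dense among stationary ones~\cite{Par61}. So periodic sources are dense in $\cS_f$, and they are ergodic.

A source is ergodic exactly when, for every word, the variance of its empirical frequency has infimum zero over sample sizes. Each such variance is continuous in the source, so $\cE_f$ is a dense $G_\delta$ set. For each $N$, consider the sources $p$ with $D_n(p\|q)>cn$ for some $n\ge N$. This set is open by lower semicontinuity of relative entropy, and dense by hypothesis. Baire's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of the necessity of (ii)]
If some $\beta_k(S)$ is infinite, Theorem~\ref{thm:ind}(a) shows that the uniform i.i.d.\ source on $S$ symbols has infinite redundancy for large $n$. So assume that all $\beta_k(S)$ are finite, and that (ii) fails for some $\epsilon>0$. We verify the hypothesis of Lemma~\ref{lem:baire} with $c=\epsilon/9$.

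Fix a periodic source $\mu$ of period $Q_0$, and a large number $N$. Take $I$ and $(S_k)$ violating (ii) with $C=N+\epsilon Q_0$. Let $S=\max S_k$, and let $\ell$ be the least multiple of $Q_0$ with $\ell\ge|I|$. Then
\[
\sum_{k\in I}\frac{\beta_k(S_k)}{S_k}\ge\Sigma:=\epsilon\ell+Nf(S).
\]
Rounding each $S_k$ up to a power of two loses at most a factor of two, because $\beta_k$ is nondecreasing. The interval $I$ meets at most two of the intervals $\{d\ell,\ldots,d\ell+\ell-1\}$, $d\ge0$. Keep the one carrying more of the sum, and extend the sequence to all of it by repeating its end values. We obtain $d\ge0$ and powers of two $2S\ge T_0\ge\cdots\ge T_{\ell-1}\ge1$ with
\begin{equation}
\sum_{i=0}^{\ell-1}\frac{\beta_{d\ell+i}(T_i)}{T_i}\ge\frac\Sigma4 .
\label{eq:heavy}
\end{equation}
Write $T=T_0$, which is at least $2$.

\emph{The sequence.} Let $(z_j)_{j\in\mathbb Z}$ be a de Bruijn sequence of order $d+1$ on $\{0,\ldots,T-1\}$. Thus it has period $T^{d+1}$, and each word of length $d+1$ occurs once per period. For $1\le i<\ell$, define the $i$th digit of $z$ as $\lfloor z/T_i\rfloor\bmod(T_{i-1}/T_i)$. Knowing the first $i$ digits is equivalent to knowing $\lfloor z/T_i\rfloor$.

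Overwrite the two-sided periodic sequence underlying $\mu$ as follows. At position $j\ell$, write $1+z_j$. For each $i$ with $T_i<T_{i-1}$, write one plus the $i$th digit of $z_j$ at position $(j+1)\ell-i$. The result repeats every $Q=\ell T^{d+1}$ positions. Let $\nu$ be its periodic source.

\emph{Its code length.} Since $Q_0$ divides $\ell$, the context of length $d\ell+i$ at position $j\ell$ determines, and is determined by, the tuple
\[
\bigl(\lfloor z_{j-d-1}/T_i\rfloor,\ z_{j-d},\ldots,z_{j-1}\bigr).
\]
There are $T^{d+1}/T_i$ such tuples, and each arises from $T_i$ values of $j$ per period. These values have different followers $1+z_j$, because the words $z_{j-d}\cdots z_j$ are distinct within a period. Put $n=2Q$. As $Q\ge(d+1)\ell$, every window of length $n$ contains all these contexts with all these followers. Theorem~\ref{thm:ind}(a) and~\eqref{eq:heavy} give, for every such window,
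\begin{equation}
\log\frac1{q(\psi^n)}\ge T^{d+1}\frac\Sigma4=\frac{n\Sigma}{8\ell}.
\label{eq:cost}
\end{equation}

\emph{Its distance from $\mu$.} In each block of $\ell$ positions we overwrote at most $1+\log_2T=O(f(T))$ symbols. By~\eqref{eq:gauge}, the values of $f$ on the new symbols sum to at most
\[
f(T)+\sum_{i:\,T_i<T_{i-1}}f(T_{i-1}/T_i)=O(f(T)),
\]
since $\sum_i\log(T_{i-1}/T_i)\le\log T$. Couple $\mu$ and $\nu$ by a common uniform shift. As $T\le2S$, we get $\dist(\mu,\nu)\le C'f(S)/\ell$, where $C'$ depends only on $\mu$ and $f$.

Finally let $\eta=\epsilon\ell/\Sigma<1$ and $\mu_N=(1-\eta)\mu+\eta\nu$. Then $\dist(\mu,\mu_N)\le C'\epsilon/N$. The source $\mu_N$ is supported on at most $Q+Q_0\le n$ sequences, so~\eqref{eq:cost} yields
\[
D_n(\mu_N\|q)\ge\frac{\epsilon n}8-\log n .
\]
As $N\to\infty$, the sum in~\eqref{eq:heavy} tends to infinity. Its depths and arguments are at most $Q$, and all $\beta_k(S)$ are finite, so $n\to\infty$. Lemma~\ref{lem:baire} now gives a source in $\cE_f$ with $\limsup D_n/n\ge\epsilon/9$. This completes the proof of Theorem~\ref{thm:main}.
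\end{proof}

\subsection{A Limit for All Estimators}

Patterns of i.i.d.\ sources can be compressed without any moment condition~\cite{OSZ04}. With memory, the logarithmic growth required of a gauge cannot be relaxed.

\begin{theorem}[The logarithmic moment is needed]
\label{thm:limit}
Let $f\ge1$ be nondecreasing, with $\liminf_{S\to\infty}f(S)/\log S=0$. For every pattern estimator $q$, hierarchical or not, some $p\in\cE_f$ has $\limsup D_n(p\|q)/n=\infty$.
\end{theorem}

\begin{proof}
Let $n\to\infty$ along a sequence on which $f(n)/\log n\to0$, and put $b=\lfloor\sqrt n\rfloor$. Choose a uniform word in $\{1,\ldots,b\}^n$, repeat it, and apply a uniform shift. Averaged over the word, $X_1^n$ is uniform. Hence for large $n$,
\[
\E\log\frac1{q(\Psi^n)}\ge H(\Psi^n)\ge n\log b-\log b!\ge\tfrac13n\log n .
\]
Some word therefore gives a periodic source $\nu$ with $\E_\nu\log(1/q(\Psi^n))\ge\frac13n\log n$.

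Let $\mu$ have period $Q_0$. Put $\eta=(f(n)\log n)^{-1/2}$ and $\mu_n=(1-\eta)\mu+\eta\nu$. Then $\mu_n\to\mu$, because $\eta f(n)\to0$. Also
\[
\frac{D_n(\mu_n\|q)}n\ge\frac{\eta\log n}3-\frac{\log(Q_0+n)}n\to\infty .
\]
Apply Lemma~\ref{lem:baire} for each $c\in\N$ and intersect the resulting dense $G_\delta$ sets.
\end{proof}

\section{Chinese Restaurant and Pitman--Yor Hierarchies}
\label{sec:py}

Let level $k\ge1$ be a PY partition with parameters $(\alpha_k,\theta_k)$. Theorem~\ref{thm:main} is then an equivalence for all parameter values. It takes a simpler form when the strengths are nonnegative. Put
\[
b_k(S)=\log\frac{\theta_k+S}{\theta_k+\alpha_kS}.
\]

\begin{corollary}[PY hierarchies]
\label{cor:py}
Let $\theta_k\ge0$ for all $k\ge1$, and let $f$ be a gauge. The estimator is weakly universal for $\cE_f$ if and only if $b_k(1)\to0$ and, for every $\epsilon>0$, there is a constant $C$ with
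\begin{equation}
\sum_{k\in I}b_k(S)\le\epsilon|I|+Cf(S)
\label{eq:py}
\end{equation}
for all finite intervals $I\subset\N$ and all $S\in\N$. For the ergodic sources of finite marginal entropy, this gives the following.
\begin{enumerate}
\item[(a)] If $\alpha_k=0$ for all $k\ge1$, the estimator is not weakly universal, whatever the strengths.
\item[(b)] If $\alpha_k=\alpha\in(0,1)$ and $\theta_k$ is nondecreasing, it is weakly universal if and only if $\liminf k^{-1}\log\theta_k>0$.
\item[(c)] If the $\theta_k$ are bounded, as in the sequence memoizer, it is weakly universal if and only if $\alpha_k\to1$.
\end{enumerate}
For power moments, let $r,\gamma>0$.
\begin{enumerate}
\item[(d)] If $\alpha_k=\alpha\in[0,1)$ and $\theta_k=k^\gamma$, the estimator is weakly universal for the ergodic sources with $\E X_1^r<\infty$ if and only if $r\gamma\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
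By~\eqref{eq:eppf}, $\beta_k(S)=\sum_{j<S}b_k(j)$, and $b_k$ is nondecreasing. So $\beta_k(S')/S'\le b_k(S)$ for $S'\le S$, while $\beta_k(2S)/(2S)\ge b_k(S)/2$. Hence (ii) is equivalent to~\eqref{eq:py}. Below we use the bounds
\[
b_k(S)\le\min\Bigl\{\log\frac1{\alpha_k},\ \log\Bigl(1+\frac S{\theta_k}\Bigr)\Bigr\},\qquad
b_k(S)\ge\log\frac2{1+\alpha_k}\quad\text{if }S\ge\theta_k .
\]

(a) For fixed $I$, the left side of~\eqref{eq:py} is asymptotic to $|I|\log S$ as $S\to\infty$. So~\eqref{eq:py} would force $|I|\le C$ for every $I$.

(b) Suppose $\theta_k\ge e^{ck}$ for all large $k$, with $c>0$. The upper bound gives $\sum_kb_k(S)=O(1+\log S)$, so both conditions hold. Conversely, take $I=\{1,\ldots,k\}$, $S=\lceil\theta_k\rceil+1$ and $\epsilon=\frac12\log\frac2{1+\alpha}$. The lower bound and~\eqref{eq:py} give $\epsilon k\le C(1+\log S)$.

(c) Here $b_k(1)\to0$ is equivalent to $\alpha_k\to1$. In that case $\sup_Sb_k(S)\le\epsilon$ for all but finitely many $k$, and each remaining term is $O(1+\log S)$.

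(d) We have $b_k(1)\to0$ and
\[
\sum_{k\ge1}(b_k(S)-\epsilon)_+\le S^{1/\gamma}\int_0^\infty\bigl(\log(1+z^{-\gamma})-\epsilon\bigr)_+\,dz .
\]
The integral is finite, so~\eqref{eq:py} holds if $r\gamma\ge1$. Conversely, take $I=\{1,\ldots,\lfloor S^{1/\gamma}\rfloor\}$ and $\epsilon$ as in (b). Then~\eqref{eq:py} gives $S^{1/\gamma}=O(S^r)$.
\end{proof}

\begin{remark}
The failure in (a) needs both the hierarchy and the infinite alphabet. By Lemmas~\ref{lem:root} and~\ref{lem:source}, a single CRP or PY estimator is weakly universal for i.i.d.\ sources of finite entropy. (The linear lower bound in~\cite{SSW14} uses a source that changes with $n$, and so rules out only strong universality.) Also, the proof of Lemma~\ref{lem:B} uses (ii) only for symbols above $A$, so (ii) is not needed for a source on a finite alphabet.
\end{remark}

The criterion also applies outside the Poisson--Dirichlet family.

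\begin{example}
At each level $k\ge1$, let $\Lambda_\tau$ be $c_k>0$ times the $\mathsf{Beta}(2-\kappa,\kappa)$ distribution, where $0<\kappa<2$. By~\eqref{eq:beta}, $\beta_k(S)=\Theta(c_kS^\kappa)$ for $S\ge2$, uniformly in $k$. If $\kappa>1$, then (ii) fails for $f=1+\log$ already at one level. If $\kappa\le1$, then $\beta_k(S)/S=O(c_k)$, so (i) implies (ii). The estimator is therefore weakly universal for ergodic sources of finite marginal entropy if and only if $c_k\to0$ and $\kappa\le1$. The boundary case $\kappa=1$ is the Bolthausen--Sznitman coalescent~\cite{Pit99}, which gives the sequence memoizer with $\alpha_k=e^{-c_k}$ and $\theta_k=0$.
\end{example}

\section{Conclusions and Future Work}

For hierarchies of coalescent partitions with small mergers, weak universality over the moment class of a gauge is decided by the probabilities of the patterns $12\cdots s$. These same patterns drive the i.i.d.\ lower bound of~\cite{SSW14}. With memory, their cost is paid at many depths, and it separates the CRP from the PY process even on a fixed source of finite marginal entropy.

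Three questions remain. Our conditions are necessary for all exchangeable partitions, but we do not have an exact criterion outside the coalescent class. Our negative results for hierarchies concern fixed parameters, and a criterion for mixtures over parameters would extend the mixture construction of~\cite{SSW14}. Finally, we analyzed the exact Bayes estimator. Our results do not cover the sequential approximations used in practice~\cite{GWT10}.

\end{document}
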